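# Finding the Relevant Leaves of a Game DAG: A Sampler, and Matching Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Baum and Smith's Bayesian game player puts independent distributions on the leaves of its search and expands the leaves most relevant to the root. For a search DAG they judged that naive Monte Carlo needs at least quadratic time, and they raised the possibility of sampling directly the configurations in which a leaf matters. We give such a sampler. For any $[0,1]$-valued function of $n$ independent inputs with total relevance $I$, it makes $O((1+I)\log n)$ evaluations on average. It returns unbiased estimates of all $n$ relevances, each with variance at most three times its mean. On a DAG of size $N$ it chooses $m$ leaves, within $\varepsilon(1+I)$ of the best total relevance, in time $\tilde O(Nm/\varepsilon^2)$.

Assuming the randomized Strong Exponential Time Hypothesis (SETH), we prove that the worst case cost $Nm$ cannot be improved by any power of $N$. In time $N^{2-\delta}$ one cannot even choose leaves noticeably better than a blind guess. Under the same hypothesis, the Monte Carlo cost $N/\varepsilon^2$ is optimal up to a factor $N^{o(1)}$ for estimating the relevance vector to Euclidean error $\varepsilon(1+I)$, when $\varepsilon\ge N^{-1/2}$.

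## 1 Introduction

A game player that models its own uncertainty can use the model to decide where to search. In [Baum and Smith 1997] each leaf of the search tree carries a probability distribution. One pass up the tree gives the distribution at the root, and one pass down gives the relevance of every leaf. The player then expands a large batch, or "gulp", of the most relevant leaves. The method is fast because a whole gulp is chosen for about the price of one evaluation of the tree.

Transpositions turn the tree into a directed acyclic graph (DAG), where exact propagation is #P-hard [Baum and Smith 1998]. Monte Carlo still approximates the distribution at the root, so the remaining obstacle is the choice of leaves. Baum and Smith argued that this requires resolving effects of order $1/N$ on a DAG of size $N$, and so costs naive Monte Carlo at least $N^2$. In their footnote 8 they imagined a better procedure, along the lines of [Karp et al 1989], that samples the region where a leaf is relevant. They reported being unable to construct one.

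This leaves two questions. The first is whether $N^2$ can be attained at all. The usual estimators redraw one leaf at a time (cf. [Jansen 1999]), or correlate each leaf with the root. For $N$ coin flip leaves of relevance about $1/N$, both need about $N^2$ evaluations, which is time $N^3$. The second question is whether an algorithm that inspects the DAG, such as Baum and Smith's local heuristic, can choose good leaves in nearly linear time.

We answer the first question positively and, assuming SETH, the second negatively. Choosing $m$ leaves costs $m$ evaluations of the whole DAG in the worst case, up to a factor $N^{o(1)}$. Thus the saving that makes gulps attractive on trees is lost on DAGs. The lower bound covers all randomized algorithms, and it applies even to a polynomially small advantage over choosing leaves at random.

Our sampler uses bisection between two inputs, a familiar way to find one relevant variable [Blum et al 1995], [Blais 2009]. Bisection alone finds leaves with the wrong frequencies. The new step is an exact correction at each scale, in the spirit of multilevel Monte Carlo [Giles 2008], whose work is done only when a cheap probe succeeds. The closest sampler we know is that of [Ron et al 2011], which estimates the *total* influence $I$ of a monotone function of $n$ fair coins with about $\sqrt n/I$ evaluations.

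On the negative side, [Harel and Krishnamurthy 1987] gave evidence that exact fault simulation in circuits needs superlinear time. Our reduction builds on the polynomial encodings of satisfiability and related problems in [Williams 2016] and [Ball et al 2017], whose resistance to batch evaluation was studied in [Ball et al 2018]. It also uses the decoding method of [Sudan et al 2001]. We show that any slightly informative choice of leaves can be decoded in this way.

§2 defines relevance and states the hypothesis. §3 gives the sampler and then the lower bounds. §4 discusses alpha-beta search, decision theoretic utilities, and what remains open.

## 2 The Model

A game DAG has max nodes and min nodes, which alternate along every path from the root. Its leaves have independent, finitely supported values $X_1,\dots,X_n\in[0,1]$, and $V(X)$ is the minimax value of the root. We let $N$ bound the total number of nodes, edges and point masses. Drawing a configuration $X$ and evaluating $V(X)$ takes time $O(N)$, counting arithmetic and random draws at unit cost. The notation $\tilde O$ hides polylogarithmic factors.

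With 0-1 leaves, max is OR and min is AND. Any monotone circuit becomes a game DAG, with a constant factor increase in size and depth, when forced moves are inserted to make the players alternate.

Let $X^{(i)}$ be $X$ with leaf $i$ redrawn independently. For any $[0,1]$-valued function $F$ of the leaves, define the *relevance* of leaf $i$, of a set $S$, and of all the leaves by

$$r_i=\mathbf E\,|F(X)-F(X^{(i)})|,\qquad r(S)=\sum_{i\in S}r_i,\qquad I=\sum_i r_i. \tag{1}$$

When we speak of a DAG, $F=V$. For Boolean functions $r_i$ is the usual influence.

Relevance measures what we learn by expanding a leaf. Let $g(a)=\mathbf E[V\mid X_i=a]$. Since $V$ is monotone in $X_i$, we have $r_i=\mathbf E|g(X_i)-g(X_i')|$ for an independent copy $X_i'$. Hence $r_i$ lies between one and two times $\mathbf E|g(X_i)-\mathbf EV|$, the expected change in the root's mean when leaf $i$ is revealed. For two-valued leaves the two quantities are equal.

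Next we describe the region in which a leaf is relevant. A *crossing* of leaf $i$ is a triple $(\theta,x^-,x^+)$ in which the configurations $x^-,x^+$ differ only at $i$ and $F(x^-)\le\theta<F(x^+)$. Draw $\theta$ uniformly from $[0,1]$. If it separates $F(X)$ from $F(X^{(i)})$, then $\theta$ and these two configurations determine a crossing. Given a weight $\varphi$ on the crossings of $i$ with $|\varphi|\le1$, let $R_i(\varphi)$ be the expected weight of this crossing, counting 0 when there is none. Thus $R_i(1)=r_i$.

By SETH [Impagliazzo and Paturi 2001] we always mean the randomized version: for every $\gamma>0$ there is a $k$ such that no bounded error algorithm decides $k$-CNF satisfiability on $v$ variables in time $O(2^{(1-\gamma)v})$. All algorithms below are required to succeed with probability at least $2/3$.

## 3 Results on DAGs

We begin with the sampler, which needs no hypothesis and uses $F$ only by evaluating it. Add dummy leaves so that $n=2^L\ge2$.

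A *walk* of length $s$ from a configuration $z$ redraws $s$ distinct leaves, one at a time. In a random walk the sequence of leaves is uniformly random. Given $\theta$, call a walk *odd* if $\theta$ separates the values of $F$ at its two ends.

Our walks have lengths that are powers of two. Exactly one half of an odd walk of length at least 2 is odd. Repeatedly passing to that half leads to a crossing in at most $L$ evaluations. Reversing the walk does not change this crossing. Given a weight $\varphi$ for leaf $i$, write $\varphi(B)$ for the weight of the crossing found in walk $B$. Put $\varphi(B)=0$ if $B$ is not odd or its crossing belongs to another leaf.

**Lemma 1.** *Let $\theta$ be uniform and $z$ be distributed as $X$. Let $W$ be a random walk of length $n$ from $z$. Let $A_s,B_s$ be random walks of length $s$ from $z$ that use disjoint sets of leaves. Then*

$$R_i(\varphi)=\mathbf E\,\varphi(W)+\sum_{s=1,2,4,\dots,n/2}\frac ns\,\mathbf E\big[\mathbf 1(A_s\text{ is odd})\,\varphi(B_s)\big]. \tag{2}$$

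**Proof.** The step of $W$ that redraws leaf $i$ is distributed as $(X,X^{(i)})$. So $R_i(\varphi)$ is the expected total weight of all odd steps of $W$.

Divide $W$ recursively into halves. From an odd step, move up through the enclosing segments for as long as they are odd. We stop either at $W$ or at an odd segment whose enclosing segment is not odd. In the second case both halves of the enclosing segment are odd. Bisection from the stopping segment returns the step we started with. Hence the odd steps are listed, exactly once each, by bisecting $W$ if it is odd and bisecting both halves of every segment whose two halves are odd.

There are $n/(2s)$ segments of length $2s$. The midpoint of each is distributed as $X$, independently of the order of the leaves. The values discarded in its first half and those drawn in its second half are independent draws, independent also of the midpoint. Read outward from the midpoint, the two halves therefore have the law of $(A_s,B_s)$. By symmetry each half contributes $\mathbf E[\mathbf 1(A_s\text{ is odd})\varphi(B_s)]$. QED.

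One *run* of the sampler performs the following stages independently, with a fresh $\theta$ and $z$ in each.

- **Stage $n$.** Draw a walk of length $n$ from $z$. If it is odd, output its crossing.
- **Stage $s$, for $s=1,2,4,\dots,n/2$.** Draw a *probe* walk of length $s$ from $z$. If it is not odd, end the stage. Otherwise draw $n/s$ independent walks of length $s$ from $z$, each avoiding the leaves of the probe, and output the crossing of each odd one.

**Theorem 2.** *Let $F$ be any $[0,1]$-valued function of $n=2^L$ independent inputs. One run makes at most $2(L+1)(1+I)$ evaluations in expectation. For every leaf $i$ and weight $|\varphi|\le1$, the total weight of the output crossings of $i$ has mean $R_i(\varphi)$ and variance at most $3r_i$.*

**Example.** Let the leaves be fair coins, and let $F$ be the indicator of a set of pairwise nonadjacent configurations of density $1/n$. Every leaf has relevance $1/n$. A probe of length 1 is odd only once in $n$ tries. But half of the odd probes start inside the set, and then about half of the $n$ further walks are crossings. So the cost per crossing at this stage is constant.

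**Proof.** The stages contribute the respective terms of (2), which gives the mean.

Let $Y_s$ be the number of crossings of $i$ output in stage $s$. Clearly $Y_n\le1$. For $s<n$, condition on $\theta$, $z$ and an odd probe. Each further walk contains $i$ with probability at most $s/(n-s)\le2s/n$. So $Y_s$ is conditionally binomial with some mean $\mu\le2$, and its conditional second moment is at most $\mu+\mu^2\le3\mu$. The stages are independent, so the variance of the total weight is at most

$$\sum_s\mathbf EY_s^2\le3\sum_s\mathbf EY_s=3r_i.$$

Each step of a probe is odd with probability $I/n$, so the probe is odd with probability at most $sI/n$. Evaluating the ends of the further walks thus costs at most $I$ per stage in expectation. The first walk of each stage costs two evaluations. Finally, there are $I$ output crossings in expectation, and each costs at most $L$ evaluations to locate. The total is at most $2(L+1)+2LI$. QED.

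Redrawing every leaf in turn takes $n+1$ evaluations and gives variance $r_i(1-r_i)$ for Boolean $F$. The sampler does essentially as well with $O((1+I)\log n)$ evaluations. Its estimates for different leaves may be correlated, which does no harm in what follows.

**Corollary 3.** *Given a game DAG and an integer $T\ge1$, one can compute in time $O(NT\log^3(NT))$ estimates such that, with probability at least $2/3$,*

$$|\hat r_i-r_i|\le\sqrt{r_i(1+I)/T}\quad\text{for every }i. \tag{3}$$

*In particular, for $0<\varepsilon<1$ one can find:*

*(a) a set of $m$ leaves whose relevance is within $\varepsilon(1+I)$ of the largest possible, in time $\tilde O(Nm/\varepsilon^2)$;*

*(b) estimates with $\|\hat r-r\|_1\le\varepsilon(1+I)$, in time $\tilde O(Nn/\varepsilon^2)$;*

*(c) estimates with $\|\hat r-r\|_2\le\varepsilon(1+I)$, in time $\tilde O(N/\varepsilon^2)$.*

**Proof.** For each power of two $M$ with $32\le M\le64T$, estimate $r_i$ by the median of $K=O(\log(nT))$ averages, each over $M$ runs. By Chebyshev's inequality, an average errs by more than $\sqrt{27r_i/M}$ with probability at most $1/9$. So with probability at least $0.9$ all the medians, for all $i$ and $M$, obey this bound.

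We do not know $I$, so we abandon a value of $M$ once it has used more than $1080KT(L+1)$ evaluations. We return the estimates from the largest $M$ that finishes, or zeros if none does.

Suppose $1+I\le T$. Some tested $M$ lies between $27T/(1+I)$ and $54T/(1+I)$. By Theorem 2 and Markov's inequality it finishes with probability at least $0.9$, and (3) follows. If $1+I>T$, the right side of (3) is at least $\sqrt{r_i}$. Both zero and the estimates from any $M\ge32$ meet that bound.

By Cauchy–Schwarz, (3) bounds the total error on any $m$ leaves by $(1+I)\sqrt{m/T}$. For (a), take $T=\lceil4m/\varepsilon^2\rceil$ and choose the $m$ largest estimates. For (b), take $T=\lceil n/\varepsilon^2\rceil$. For (c), take $T=\lceil1/\varepsilon^2\rceil$ and sum the squares in (3). QED.

We now show that, under SETH, looking inside the DAG cannot improve these bounds by a power of $N$. First we store the table of an arbitrary circuit in the relevances of a game. The circuit may use negations. As in [Berkowitz 1982], we remove them by working on inputs of a fixed weight.

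**Lemma 4.** *Let $G:\{0,1\}^\kappa\to\{0,1\}^\rho$ be computed by a Boolean circuit of fan-in two, size $g$ and depth $\Delta$, and let $h$ be even. There is a game DAG of size $O(g+(\kappa+\rho)2^{\kappa+\rho+h})$ and depth $O(\Delta+\kappa+\rho+h)$, constructible in time nearly linear in this size bound, with the following properties.*

*(i) All leaves are fair coins, and no node has more than two successors.*

*(ii) The leaves consist of at most $2\kappa$ address coins and a block of $2^h$ leaves for each pair $(\xi,y)\in\{0,1\}^\kappa\times\{0,1\}^\rho$.*

*(iii) Leaves in blocks with $y\ne G(\xi)$ have relevance zero. Leaves in blocks with $y=G(\xi)$ all have the same relevance, and their total relevance is $I_0\ge2^{h/4}/(16\kappa)$.*

**Proof.** We first build the blocks. Let $Z_0$ be a coin. Let $Z_{j+1}$ be the AND of two independent copies of $Z_j$ if $\Pr(Z_j=1)\ge1/2$, and their OR otherwise. If $a_j$ is the probability of the likelier value of $Z_j$, then $a_{j+1}=\max(a_j^2,1-a_j^2)$, and the step multiplies total relevance by $2a_j$. For $1/2\le a\le1$ we have

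$$4a\max(a^2,1-a^2)\ge\sqrt2 .$$

This is clear for $a\ge1/\sqrt2$, and follows from concavity of $4a-4a^3$ on $[1/2,1/\sqrt2]$. So $Z_h$ has total relevance at least $2^{h/4}/2$, shared equally among its leaves. Let $Z_{\xi,y}$ be independent copies of $Z_h$.

Let $\ell\le\kappa$ be least with $\binom{2\ell}{\ell}\ge2^\kappa$. Minimality gives $\binom{2\ell}{\ell}<4\cdot2^\kappa$ and $2^\kappa4^{-\ell}\ge1/(8\kappa)$. Take $2\ell$ address coins, assign a different $\ell$-subset of them to each $\xi$, and let $t_\xi$ be the AND of that subset. Let $\omega$ be the OR of the ANDs of all $(\ell+1)$-subsets.

Represent each literal "$\xi_j=b$" by the OR of the $t_\xi$ with $\xi_j=b$. By De Morgan's laws, two monotone gates for each gate of the circuit then represent that gate and its complement. Let $o_y$ be the AND of the output literals that spell $y$. Define

$$V=\omega\ \vee\ \bigvee_y\Big(o_y\wedge\bigvee_\xi\,(t_\xi\wedge Z_{\xi,y})\Big),$$

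using balanced binary trees for all large gates. The size and depth are as stated.

If more than $\ell$ address coins are 1, then $V=1$. If the coins equal to 1 are exactly the subset assigned to $\xi$, then $V=Z_{\xi,G(\xi)}$. In every other case $V=0$. Each assigned subset occurs with probability $4^{-\ell}$, which gives (iii). QED.

Next we recover a polynomial from a poor list of guesses at its values. We use the following theorem of [Sudan 1997]; see also [Sudan et al 2001]. Given at most $M$ distinct points of $\mathbb F_q^2$, a degree bound $D\ge1$, and $a>\sqrt{2DM}$, at most $2M/a$ polynomials of degree at most $D$ pass through $a$ or more of the points. All of them can be found in time polynomial in $q$.

**Lemma 5.** *Let $P:\mathbb F_q^d\to\mathbb F_q$ have total degree at most $D$, where $D,\Lambda\ge1$ and $q\ge10^4D\Lambda^3$. Suppose that $\Gamma\subseteq\mathbb F_q^d\times\mathbb F_q$ has at most $\Lambda q^d$ elements and contains $(u,P(u))$ for at least $q^d/\Lambda$ points $u$. Given a table of $\Gamma$, a uniformly random $z$, and the value $P(z)$, one can compute any prescribed $P(u)$ in time $\mathrm{poly}(q,d)$ with probability at least $0.9$.*

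**Proof.** Choose $b\in\mathbb F_q^d$ and $\tau\in\mathbb F_q\setminus\{0\}$ uniformly, and put

$$a=(z-u)/\tau-\tau b,\qquad \gamma(x)=u+xa+x^2b.$$

Then $\gamma(0)=u$ and $\gamma(\tau)=z$. The variables $a,b,\tau$ are independent and uniform. So the points $\gamma(x)$ with $x\ne0$ are uniform and pairwise independent, and $\tau$ is independent of the curve.

Consider the pairs $(x,p)$ with $x\ne0$ and $(\gamma(x),p)\in\Gamma$. By Markov's inequality there are at most $20\Lambda q$ of them, except with probability $0.05$. By Chebyshev's inequality at least $q/(4\Lambda)$ of them lie on $P\circ\gamma$, except with probability $8\Lambda/q<0.001$.

Since $q/(4\Lambda)>\sqrt{2\cdot2D\cdot20\Lambda q}$, Sudan's algorithm then lists at most $160\Lambda^2$ polynomials of degree at most $2D$, among them $P\circ\gamma$. The list depends only on the curve. Hence the probability that another listed polynomial takes the value $P(z)$ at $\tau$ is at most $320\Lambda^2D/(q-1)<0.04$. Choose a listed polynomial with that value at $\tau$, and return its value at 0. QED.

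A blindly chosen set of $m$ leaves has, on average, a fraction $m/n$ of the total relevance. Our main lower bound says that one can hardly do better without paying the full price.

**Theorem 6.** *Assume SETH. For every $\alpha\in(0,1]$ and $\delta>0$ there is an $\eta>0$ such that no randomized algorithm does the following in time $O(N^{1+\alpha-\delta})$: given $N$ and a game DAG of size at most $N$ with $n\le N^\alpha$ leaves, output a set $S$ of leaves, of any size, with*

$$\frac{r(S)}{I}\ \ge\ \frac{|S|}{n}+N^{-\eta}. \tag{4}$$

*This holds even for DAGs with fair coin leaves, at most two successors per node, depth $O(\log N)$, $I\ge1$, and at most $N^{-\eta}n$ leaves of nonzero relevance.*

**Proof.** Suppose there is such an algorithm. We use it to compute the parity of the number of satisfying assignments of any Boolean formula $\Phi$ with $v$ variables and size $\mathrm{poly}(v)$. By balancing [Spira 1971], we may assume that $\Phi$ has AND and NOT gates and depth $O(\log v)$. Throughout, $v$ is large.

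*Parameters.* Decreasing $\alpha$ and $\delta$ slightly if necessary, assume that $\alpha$ is rational. Fix an integer $d\ge\max(10/\delta,10/\alpha,20)$ that also exceeds an absolute constant specified below. Put

$$\eta=\frac{\alpha}{13d(d+3)},\qquad t=\Big\lceil\frac{v}{1+\alpha-5/d}\Big\rceil,\qquad N=2^t,\qquad \nu=N^{-\eta},$$

$$e=\Big\lfloor\frac{\alpha t}{d+3}\Big\rfloor,\qquad q=2^e,\qquad e_0=e-\lceil13\eta t\rceil,\qquad \rho=\lceil2\eta t\rceil,\qquad h=2\lceil4\eta t\rceil .$$

Then $(\alpha-4/d)t-2d\le de_0\le v$. Split the variables into $d$ groups of $e_0$ and a remainder of size $v'\le(1-1/d)t+2d$.

*The polynomial.* Identify $\mathbb F_q$ with $\{0,1\}^e$ by a basis over $\mathbb F_2$. Let $H$ be the elements supported on the first $e_0$ bits. For $j\le e_0$, let $\beta_j$ be the polynomial of degree less than $|H|$ that gives the $j$th bit on $H$. Obtain a polynomial $\tilde\Phi$ from $\Phi$ by replacing AND with multiplication and NOT $x$ with $1+x$. Define

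$$P(u_1,\dots,u_d)=\sum_{w\in\{0,1\}^{v'}}\tilde\Phi\big((\beta_j(u_i))_{i\le d,\ j\le e_0},\ w\big).$$

The parity we want is $\sum_{u\in H^d}P(u)$. The degree of $P$ is at most $D=\mathrm{poly}(v)\,2^{e_0}$.

*The game.* For $\lambda,p\in\mathbb F_q$, let $[\lambda p]$ denote the first $\rho$ bits of $\lambda p$. Put $G(u,\lambda)=[\lambda P(u)]$. Use tables for the $\beta_j$ and a balanced tree for the sum over $w$. Field operations have circuits of size $\mathrm{poly}(e)$ and depth $O(\log e)$, so $G$ has a circuit of size $(2^{v'}+q)\,\mathrm{poly}(v)$ and depth $O(t)$.

Apply Lemma 4 with $\kappa=(d+1)e$. The number of block leaves is $n_0=2^{\kappa+\rho+h}=O(q^{d+1}N^{10\eta})$, so $n\le q^{d+2}\le N^\alpha/q$. The DAG has size at most $N$ and depth $O(\log N)$. Also $I\ge I_0\ge N^{2\eta}/(16\kappa)\ge1$, and at most $2^{-\rho}n_0+2\kappa\le\nu n$ leaves have nonzero relevance. All the restrictions in the theorem therefore hold. Run the algorithm, and suppose that its output $S$ satisfies (4).

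*From leaves to guesses.* Let $\sigma(u,\lambda,y)$ be the fraction of block $((u,\lambda),y)$ that lies in $S$. With uniform averages, put

$$\sigma_u(p)=\mathbf E_\lambda\,\sigma(u,\lambda,[\lambda p]),\qquad \bar\sigma_u=\mathbf E_{\lambda,y}\,\sigma(u,\lambda,y).$$

By Lemma 4,

$$\frac{r(S)}I\le\mathbf E_u\,\sigma_u(P(u))+\frac{2\kappa}{I_0},\qquad \frac{|S|}n\ge\mathbf E_u\,\bar\sigma_u-\frac{2\kappa}{n_0}.$$

Both correction terms are $o(\nu)$, so (4) gives $\mathbf E_u[\sigma_u(P(u))-\bar\sigma_u]\ge\nu/2$. Consequently the set

$$\Gamma=\{(u,p):\ \sigma_u(p)-\bar\sigma_u\ge\nu/4\}$$

contains $(u,P(u))$ for at least a fraction $\nu/4$ of all $u$.

We bound $|\Gamma|$ by a form of the leftover hash lemma [Impagliazzo et al 1989]. For $p\ne p'$ we have $\Pr_\lambda([\lambda p]=[\lambda p'])=2^{-\rho}$. So the functions

$$\psi_p(\lambda,y)=2^\rho\,\mathbf 1(y=[\lambda p])-1$$

are orthogonal under the uniform measure, with squared norm $2^\rho-1$. The inner product of $\psi_p$ with $\sigma(u,\cdot,\cdot)$ is $\sigma_u(p)-\bar\sigma_u$. Bessel's inequality gives $\sum_p(\sigma_u(p)-\bar\sigma_u)^2\le2^\rho$. Thus $|\Gamma|\le\Lambda q^d$, where $\Lambda=16\cdot2^\rho/\nu^2=O(N^{4\eta})$.

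*Decoding.* We have $1/\Lambda\le\nu/4$ and $D\Lambda^3\le\mathrm{poly}(v)\,qN^{-\eta}$, so Lemma 5 applies. Choose $O(v)$ independent points $z$ and evaluate $P$ directly at each. For every $u\in H^d$, apply Lemma 5 with each of these same points and take the majority answer. By a union bound, all the values $P(u)$ are correct with probability $1-o(1)$. Their sum is the required parity.

*Time.* Building the DAG, tabulating $\Gamma$ and evaluating $P$ at the points $z$ take time $N\,\mathrm{poly}(v)$, once the tables for the $\beta_j$ are known. These tables and the decoding take time $|H|^dq^{O(1)}\mathrm{poly}(v)$. That is at most $N^{\alpha+1/2}\mathrm{poly}(v)$ when $d$ exceeds an absolute constant. Including the call to the assumed algorithm, the total is at most

$$N^{1+\alpha-10/d}\,\mathrm{poly}(v)\ \le\ 2^{(1-5/(2d))v}\,\mathrm{poly}(v).$$

Repetition makes the error probability exponentially small. Finally, adding random parity constraints to a satisfiable formula leaves exactly one solution with probability $\Omega(1/v)$ [Valiant and Vazirani 1986]. These constraints have formulas of polynomial size and need no new variables. So we can decide satisfiability within the same time bound. Since $d$ does not depend on the polynomial bounding the size of $\Phi$, this contradicts SETH. QED.

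The proof needs less than SETH. It suffices that satisfiability of general polynomial size formulas admits no fixed saving in the exponent.

**Corollary 7.** *Assume SETH, and fix $\alpha\in(0,1]$ and $\delta>0$. None of the following tasks from Corollary 3 can be done in time $O(N^{1+\alpha-\delta})$:*

*(a) choosing a given number $m\le N^\alpha$ of leaves, with $\varepsilon=1/4$;*

*(b) estimation in $\ell_1$, with $n\le N^\alpha$ and $\varepsilon=1/4$;*

*(c) estimation in $\ell_2$, with $\varepsilon=N^{-\alpha/2}/4$.*

**Proof.** On the DAGs of Theorem 6, some $m=\lfloor N^{-\eta}n\rfloor$ leaves carry all the relevance, and $(1+I)/4\le I/2$. A solution to (a) thus has $r(S)\ge I/2$, which implies (4) for large $N$. The same holds for the $m$ largest estimates in a solution to (b). By Cauchy–Schwarz, a solution to (c) solves (b). QED.

The DAGs just constructed share many nodes. Baum and Smith observed that some games have few transpositions. A weaker form of the quadratic bound survives there. Say that an algorithm *screens* a DAG if it outputs a set containing every leaf with $r_i\ge1/N$ and no leaf with $r_i\le1/N^2$. When $I=O(\log N)$, Corollary 3 with $T=O(N\log N)$ screens in time $\tilde O(N^2)$.

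**Theorem 8.** *Assume SETH and fix $0<\delta<1$. Screening cannot be done in time $O(N^{2-\delta})$, even when $I=O(\log N)$, on either of the following classes:*

*(a) DAGs that are trees except for at most $\log_2N$ shared leaves;*

*(b) DAGs of depth 5, with unbounded branching and biased 0-1 leaves, in which each leaf has at most $(\log N)^C$ paths to the root. Here $C$ depends on $\delta$.*

**Proof.** Let $\Phi(u,w)$ be a $k$-CNF in which $u$ and $w$ each have $a=v/2$ bits.

(a) Take coins $x_1,\dots,x_a$, and treat each $j=0,\dots,a$ in turn. In the formula $\bigvee_w\Phi(x,w)$, replace each $\neg x_i$ by "at least $j$ of the other coins are 1". Threshold functions have monotone formulas of size $a^{O(\log a)}$, by recursive halving. The resulting monotone formula $G_j$ agrees with the original when $|x|=j$. With a new coin $z_u$ for each $u$ of weight $j$, put

$$V=\mathbf 1(|x|>j)\ \vee\ \Big(G_j(x)\wedge\bigvee_{|u|=j}\big(z_u\wedge\bigwedge_{i:u_i=1}x_i\big)\Big).$$

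Only the $x_i$ are shared, and we may take $N=2^{a+o(a)}\ge2^{a+1}$. The coin $z_u$ can matter only when $x=u$. Its relevance is $2^{-a-1}$ if $u$ extends to a solution of $\Phi$, and is zero otherwise. Also $I\le a+1$. Screening for each $j$ would decide $\Phi$ in time $2^{(1-\delta/2+o(1))v}$.

(b) We use a hashing device similar to that of [Marx 2013]. We may assume that $\Phi$ has at most $2^{v/4}$ solutions, since otherwise $O(2^{3v/4})$ random trials find one. Fix an integer $K\ge8/\delta$, and pad so that $w$ splits into $K$ blocks of $c$ bits. For each block add a clause $x\vee\neg x$ on one of its variables. Put

$$N=2^{(K+2)c},\qquad p=2^{-c-\lceil c/K\rceil},\qquad h=5K(K+2).$$

For each $u$, each block $j$ and each $b\in\{0,1\}^c$, take a leaf $z_{u,j,b}$ that is 1 with probability $p$. Define $V=\bigvee_uV_u$, where

$$V_u=\bigwedge_{J}\ \bigvee_{y_1,\dots,y_K\in\{0,1\}^J}\ \bigwedge_{E}\ \bigvee_{(j,b)}z_{u,j,b}.$$

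Here $J$ ranges over the $h$-subsets of $\{1,\dots,c\}$, and $E$ over the clauses not satisfied by $u$. The last OR is over the pairs such that $b|_J=y_j$ and setting block $j$ to $b$ satisfies $E$. The size is $2^{(K+1)c}\mathrm{poly}(v)\le N$, and each leaf has $\mathrm{poly}(v)$ paths to the root.

If the $K$ leaves naming a solution are all 1, then the corresponding $V_u$ is 1. Conversely, suppose $V_u=1$ and at most $h$ of its leaves are 1. Some $J$ distinguishes the different strings $b$ of these leaves. For that $J$, a successful choice of $y_1,\dots,y_K$ selects exactly one such leaf in each block, and the selected leaves name a solution.

The probability that some $V_u$ has more than $h$ leaves equal to 1 is at most $N(K2^cp)^h\le N^{-3}$. So if $\Phi$ is unsatisfiable, every $r_i\le2N^{-3}$.

If $\Phi$ is satisfiable, we still have $\Pr(V=1)\le2^{v/4}p^K+N^{-3}=o(1)$. Fix one of the $K$ leaves naming a solution. It decides the root when the other $K-1$ are 1, the remaining leaves of its $V_u$ are 0, and every other $V_{u'}$ is 0. Its relevance is thus at least $(2-o(1))p^K\ge1/N$.

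In either case, the leaves that equal 1 and individually decide the root all lie in one $V_u$. The total relevance is at most twice their expected number, so $I\le2h+o(1)$. Screening would decide $\Phi$ in time $\tilde O(N^{2-\delta}+2^{3v/4})\le2^{(1-\delta/4)v}\mathrm{poly}(v)$.

In both parts the saving is independent of $k$, contrary to SETH. QED.

## 4 Discussion

Each evaluation made by the sampler asks only whether $V>\theta$. This is a null window alpha-beta search, and it need not read every leaf. A leaf's values, and its position in a walk, can be drawn when the search first asks for them and then stored in a dictionary. The leaf at a crossing is always read, since the answer depends on it.

Hence, if such a search takes expected time at most $Q$ on every configuration, the factor $N$ in Corollary 3 can be replaced by $\tilde O(Q)$, with only the nonzero estimates listed. For example, suppose the DAG unwraps into a complete binary game tree with $O(N)$ leaves. Then $Q=O(N^{0.754})$ [Saks and Wigderson 1986], and Corollary 3(b) takes time $\tilde O(N^{1.754}/\varepsilon^2)$. In that special case the sampler passes below the quadratic barrier.

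A player may care more about its choice of move than about the root's value. Theorem 2 applies equally when $F$ is the regret of the currently preferred move, or when the game has chance nodes. The weight $\varphi=\frac12(\mathbf 1(x_i^+=a)-\mathbf 1(x_i^-=a))$ gives

$$R_i(\varphi)=\Pr(X_i=a)\,\big(\mathbf E[F\mid X_i=a]-\mathbf EF\big).$$

So the same runs estimate the effect of every possible outcome of expanding every leaf.

The lower bound also transfers to move choice. Offer the player either the game of Theorem 6 or a safe move worth $3/4$. Even after one leaf is revealed, that game has mean at most $1/2+o(1)$, so the safe move remains preferred. The expected gain from learning all the leaves before moving is therefore one quarter of the game's current mean. Expanding leaf $i$ changes this gain by $r_i/4$ in expected absolute value. This is the expected step size that [Baum and Smith 1997] use to rank leaves.

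For fair coins, $2r_i$ is the $i$th partial derivative of the multilinear polynomial that gives the root's winning probability in terms of the leaf probabilities. An arithmetic circuit yields all its partial derivatives for a constant times the cost of its value [Baur and Strassen 1983]. Under SETH there is no such principle for approximate propagation. The winning probability can be estimated to constant additive error in linear time. Estimating its gradient to small constant relative error in $\ell_1$ takes time $N^{2-o(1)}$.

Our results leave several things open. The lower bounds are conditional and worst case, so they do not exclude a fast heuristic for the particular DAGs of chess or Othello. For the nearly treelike DAGs of Theorem 8 we have shown that screening is hard, but not that beating a blind guess is hard. Finally, the dependence $1/\varepsilon^2$ is shown optimal only for the Euclidean error of the whole relevance vector. We do not know whether it is needed to estimate the root's mean alone.
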